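# Optimal Borrowing for Regional Treatment Effects in Multi-Regional Clinical Trials under a Cap on Worst-Case Risk

Claude

*Autonomous unpublished manuscript*

## Summary

A regulator reviewing a multi-regional clinical trial (MRCT) is chiefly interested in the treatment effect in its own region, where the sample may be small. Zhang, Shao, Zhang and Liu (2026) borrow from other regions by fitting a working regression model and removing null region interactions with the adaptive lasso. They prove an efficiency gain when the model is correct. They leave open what happens when it is wrong, or when interactions are small but not zero. We show that under a wrong model their estimator can be less efficient than local estimation by an arbitrarily large factor. We then determine the smallest asymptotic mean squared error available to any estimator whose worst-case risk exceeds that of efficient local estimation by at most a prescribed fraction. A single estimator attains this bound for every pattern of null interactions, whether or not the working model is correct. It respects the cap uniformly over interactions of all sizes. In the corresponding normal model the cap holds exactly in every dimension. There the cost of not knowing the null interactions is exponentially small in the size of the non-null ones, and it cannot decay faster than exponentially.

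## 1 Introduction

An MRCT enrolls patients from several regions under one protocol, and its results are then assessed by authorities responsible for different populations. The data from a single region give a consistent but often imprecise estimate of that region's treatment effect. Other regions can supply precision to the extent that they resemble the region of interest, and the resemblance has to be judged from the same data.

Zhang, Shao, Zhang and Liu (2026), hereafter ZSZL, express resemblance through null interactions with region in a generalized linear working model. Their GC-lasso estimator combines g-computation with the adaptive lasso (Zou, 2006; Lu et al., 2012). It is consistent and asymptotically normal under misspecification. When the model is correct, it is at least as efficient as GC-local, the g-computation estimator based on local data. ZSZL conjecture that this advantage survives misspecification, as do Zhang, Han and Zhang (2026) for hybrid control studies. They also ask for a theory covering interactions that tend to zero with the sample size.

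Two lines of work bear on these questions. The first concerns oracle efficiency. Hu et al. (2022) attain the semiparametric bound of an oracle that knows which external summaries are transportable. Such results are pointwise, and estimators with an oracle property have unbounded worst-case scaled risk (Leeb and Pötscher, 2008).

The second concerns bounded risk. Following Hodges and Lehmann (1952) and Efron and Morris (1971), Bickel (1983, 1984) studied the best compromise between risk in one given submodel and maximum risk in a larger model. Armstrong et al. (2025) adapt to an unknown bound on the bias, and treat several restrictions numerically in low dimensions. Yao and Yin (2026) extend that approach to function-valued discrepancies, with the space of non-negligible discrepancies specified in advance. Chakraborty and Maity (2026) study the order of magnitude of the cost of not knowing the biases of several sources. In an MRCT with $d$ interactions there are $2^d$ submodels, and the relevant one is unknown. To our knowledge, it has not been shown that the exact optimal compromise can be reached in all of them at once.

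This article shows that it can. We select interactions by thresholding and apply Bickel's rule within the selected submodel. We then discount the resulting correction according to how close the selection came to changing. The discount is related to the distance-to-instability device of differential privacy (Dwork and Lei, 2009; Thakurta and Smith, 2013). The main technical step is a dimension-free covariance inequality, which shows that the risk saved by discounting pays for the selection. The resulting theorem gives a matching upper and lower bound for each value of the cap. Letting the cap grow gives a version of the ZSZL theorem in which the efficiency comparison needs no correct model.

Section 2 presents the estimator and its properties. Section 3 gives the counterexample to the conjecture and some numerical values, and Section 4 discusses limitations. Regularity conditions and proofs are in the Appendix.

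## 2 Methodology

We observe $n$ independent copies of $O=(R,W,A,Y)\sim P$, consisting of a region $R\in\{0,\dots,k\}$, a covariate vector $W$, a binary treatment $A$ and an outcome $Y$. Treatment is independent of $(R,W)$, with known probabilities $p_a=P(A=a)\in(0,1)$. Write $q_r=P(R=r)$. The target is $\delta=g(\mu_1)-g(\mu_0)$, where $\mu_a=E(Y\mid R=0,A=a)$ and $g$ is a given increasing function.

Let $X_a=(1,a,W',aW')'$ and $X=X_A$, and let $h$ be the inverse canonical link of the working model. Whether or not that model is correct, maximum likelihood in region $r$ estimates the root $\gamma_r$ of
$$E[I(R=r)X\{Y-h(X'\gamma_r)\}]=0.\tag{1}$$
The first two components of (1), together with randomization, give $\mu_a=E\{h(X_a'\gamma_0)\mid R=0\}$. Stack the interactions $\gamma_r-\gamma_0$, $r=1,\dots,k$, into $\beta\in\mathbb R^d$, and let $\mathcal I=\{j:\beta_j=0\}$.

GC-local estimates $\mu_a$ by averaging $h(X_a'\hat\gamma_0)$ over region 0, where $\hat\gamma_0$ is the unrestricted maximum likelihood estimator. GC-lasso uses the adaptive lasso estimator instead. We assume it is tuned to have the oracle property, so that it is asymptotically equivalent to maximum likelihood under $\beta_{\mathcal I}=0$. Denote the two asymptotic variances by $V^{\rm local}$ and $V^{\rm lasso}$.

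Let $\hat\vartheta$ consist of GC-local and the unrestricted estimator of $\beta$. It estimates $\vartheta=(\delta,\beta')'$ with influence function $\psi=(\psi_\delta,\psi_\beta')'$, where
$$\psi_\delta=\frac{I(R=0)}{q_0}\sum_{a=0}^1(2a-1)\dot g(\mu_a)\Big[h(X_a'\gamma_0)-\mu_a+\frac{I(A=a)}{p_a}\{Y-h(X_a'\gamma_0)\}\Big].$$
The vector $\psi_\beta$ stacks the differences $\ell_r-\ell_0$, with
$$\ell_r=J_r^{-1}I(R=r)X\{Y-h(X'\gamma_r)\},\qquad J_r=E\{I(R=r)\dot h(X'\gamma_r)XX'\}.$$

Randomization allows $\psi$ to be improved by augmentation (Zhang, Tsiatis and Davidian, 2008). With $U=(A-p_1)/\sqrt{p_0p_1}$, the efficient influence function and its variance are
$$\psi^*=\psi-U\,E(U\psi\mid R,W),\qquad \Omega=\operatorname{Var}(\psi^*)=\begin{pmatrix}V&\Gamma'\\ \Gamma&\Sigma\end{pmatrix}.$$
Thus $V\le V^{\rm local}$ is the efficiency bound for $\delta$ when no similarity between regions is assumed. For $S\subseteq\{1,\dots,d\}$, put
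$$G_S=\Gamma_S'\Sigma_{SS}^{-1}\Gamma_S,\qquad V_S=V-G_S,$$
with $G_\emptyset=0$. Then $V_S$ is the efficiency bound when $\beta_S=0$ is known.

How much of the gain $G_S$ can be kept under a cap depends on a univariate problem considered by Bickel (1983). For $\xi\sim N(0,1)$ and $t>0$, define
$$\operatorname{mse}(\eta,\theta)=E\{\eta(\theta+\xi)-\theta\}^2,\qquad \mathcal C_t=\{\eta:\sup_\theta\operatorname{mse}(\eta,\theta)\le1+t\},$$
$$b(t)=\min_{\eta\in\mathcal C_t}\operatorname{mse}(\eta,0).$$
The minimizer $\eta_t$ is essentially unique, odd and nondecreasing. Soft thresholding at $\sqrt t$ belongs to $\mathcal C_t$, so
$$0<b(t)\le\bar b(t):=E(|\xi|-\sqrt t)_+^2\le e^{-t/2}.\tag{2}$$
Fix a tolerance $\kappa>0$, which caps the worst-case risk at $(1+\kappa)V$. The optimal risk will turn out to be
$$\Lambda_S=V_S+G_S\,b(t_S),\qquad t_S=\kappa V/G_S,\tag{3}$$
with $\Lambda_S=V$ if $G_S=0$.

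To construct the estimator, define for $x\in\mathbb R^d$
$$T_S(x)=\frac{\Gamma_S'\Sigma_{SS}^{-1}x_S}{\sqrt{G_S}},\qquad H_S(x)=\sqrt{G_S}\,\big[T_S(x)-\eta_{t_S}\{T_S(x)\}\big],$$
both taken as zero if $G_S=0$. The function $H_S$ is the correction one would use if $S$ were the only candidate set. Given a threshold $\tau>0$, write $\sigma_j^2=\Sigma_{jj}$ and
$$S(x)=\{j:|x_j|/\sigma_j\le\tau\},\qquad \rho(x)=\min_j\big|\,|x_j|/\sigma_j-\tau\,\big|.$$
Here $S(x)$ is the selected set and $\rho(x)$ is the margin by which it was selected. The proposed correction is
$$H(x;\Omega,\tau)=\{1-e^{-\alpha\rho(x)}\}\,H_{S(x)}(x),\qquad \alpha=\frac{\kappa}{9(1+\kappa)}.\tag{4}$$
Computing it involves only one of the $2^d$ subsets.

We first give its properties under exact normality. Let
$$\Theta_S=\{\vartheta:\beta_S=0,\ |\beta_j|\ge2\tau\sigma_j\text{ for all }j\notin S\}.$$

**Theorem 1.** *Suppose $(D,B')'\sim N(\vartheta,\Omega)$, where $\Omega$ is known and positive definite and $d\ge1$ is arbitrary. Let risk mean the mean squared error for $\delta$.*

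*(a) The risk of $D-H(B;\Omega,\tau)$ is at most $(1+\kappa)V$ for all $\vartheta$.*

*(b) For every $S$ and every $\vartheta\in\Theta_S$, its risk is at most*
$$\Lambda_S+(1+\kappa)V\exp\big[-\alpha\{\tau-\sqrt{2\log(2d)}\}\big].$$

*(c) Any estimator, possibly randomized, that obeys the cap in (a) has supremum risk at least $\Lambda_S$ over $\Theta_S$, for every $S$.*

*(d) If $\Gamma\ne0$, there is a constant $C=C(\Omega,\kappa)$ with the following property. For all sufficiently large $\tau$, any estimator obeying the cap has supremum risk at least $\Lambda_S+e^{-C\tau}$ over $\Theta_S$ for some $S$.*

For the trial, we carry out the augmentation by stratification. Take nested finite partitions $\Pi_n$ of the range of $(R,W)$ that together generate the Borel sets and have $N_n=o(n^{1/3})$ cells. Let $\hat\psi_i$ be the plug-in estimate of $\psi(O_i)$. Let $\hat\zeta_i$ be the average of $U_j\hat\psi_j$ over the subjects in the cell of subject $i$. Set
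$$\tilde\vartheta=(\tilde\delta,\tilde\beta')'=\hat\vartheta-\frac1n\sum_iU_i\hat\zeta_i,\qquad \hat\Omega=\frac1n\sum_i(\hat\psi_i-U_i\hat\zeta_i)(\hat\psi_i-U_i\hat\zeta_i)'.$$
With thresholds $0<\tau_n=o(\sqrt{\log n})$, the proposed estimator is
$$\hat\delta^{\text{GC-safe}}=\tilde\delta-n^{-1/2}H(\sqrt n\,\tilde\beta;\hat\Omega,\tau_n).\tag{5}$$

Let $\mathcal P$ be the class of distributions satisfying the moment and nondegeneracy conditions in the Appendix. These involve no model for the outcome and no smoothness of the true regression. Because maximum likelihood estimators may lack finite-sample moments, we measure the risk of an estimator $\check\delta$ along a sequence $P_n\in\mathcal P$ by
$$\mathcal R(\check\delta;P_n)=\lim_{M\to\infty}\limsup_{n\to\infty}E_{P_n}\min\big[n\{\check\delta-\delta(P_n)\}^2,M\big].$$
We write $P_n\to P$ for convergence in total variation, at any rate. An estimator is called *$\kappa$-safe at $P$* if $\mathcal R(\check\delta;P_n)\le(1+\kappa)V(P)$ whenever $P_n\to P$. The following is our main result.

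**Theorem 2.** *The following statements hold for every $P\in\mathcal P$, whether or not the working model is correct.*

*(a) GC-safe is $\kappa$-safe at $P$. Moreover, for every $M$,*
$$\limsup_{n\to\infty}\sup_{Q\in\mathcal P}\Big(E_Q\min\big[n\{\hat\delta^{\text{GC-safe}}-\delta(Q)\}^2,M\big]-(1+\kappa)V^{\rm local}(Q)\Big)\le0.$$

*(b) Let $\tau_n\to\infty$ and $P_n\to P$. Suppose that $\sqrt n\,\beta_S(P_n)\to v$ and that $\sqrt n\,|\beta_j(P_n)|/\tau_n\to\infty$ for $j\notin S$. Then $\sqrt n\{\hat\delta^{\text{GC-safe}}-\delta(P_n)\}$ converges in distribution to*
$$\sqrt{V_S}\,\xi_0+\sqrt{G_S}\,\{\eta_{t_S}(\theta+\xi_1)-\theta\},\qquad \theta=\Gamma_S'\Sigma_{SS}^{-1}v/\sqrt{G_S},$$
*where $\xi_0,\xi_1$ are independent standard normal and the second term is zero if $G_S=0$. In particular, the risk equals $\Lambda_{\mathcal I}(P)$ along every $P_n\to P$ with $\mathcal I(P_n)=\mathcal I(P)$.*

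*(c) If $\check\delta$ is any estimator that is $\kappa$-safe at $P$, even one constructed with knowledge of $\mathcal I(P)$, then*
$$\sup\{\mathcal R(\check\delta;P_n):P_n\to P,\ \mathcal I(P_n)=\mathcal I(P)\}\ge\Lambda_{\mathcal I}(P).$$

*(d) If $\tau_n\to\infty$ and $\kappa$ is replaced by any $\kappa_n\to\infty$, then under $P$*
$$\sqrt n(\hat\delta^{\text{GC-safe}}-\delta)\rightsquigarrow N(0,V_{\mathcal I}),\qquad V_{\mathcal I}\le\min(V^{\rm local},V^{\rm lasso}).$$

Parts (a)–(c) identify $\Lambda_{\mathcal I}$ as the exact efficiency bound under the cap. They also show that ignorance of $\mathcal I$ costs nothing asymptotically. By (2), $\Lambda_{\mathcal I}<V\le V^{\rm local}$ whenever $\Gamma_{\mathcal I}\ne0$, however small $\kappa$ is. If $\Gamma_{\mathcal I}=0$, part (c) shows that borrowing cannot help.

Parts (a) and (b) address small interactions, and (a) places no condition on their size. By contrast, GC-lasso is not $\kappa$-safe at $P$ for any finite $\kappa$, unless it is asymptotically equivalent to GC-local there.

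Part (d) is an oracle property of the type obtained by Hu et al. (2022). It is included for direct comparison with the ZSZL theorem, since its variance inequality holds under arbitrary misspecification.

A closed-form version is obtained by replacing $\eta_t$ with soft thresholding at $\sqrt t$. Then $H_S(x)$ is $\Gamma_S'\Sigma_{SS}^{-1}x_S$ truncated to $[-\sqrt{\kappa V},\sqrt{\kappa V}]$. All the upper bounds and limit laws continue to hold for this version, with $\bar b$ in place of $b$.

## 3 Illustration

The following example disproves the conjecture of ZSZL. There are two equally likely regions, 1:1 randomization, and one covariate $W=(-1)^R+W^\circ$. For some $L>2$, the variable $W^\circ$ is independent of $(R,A)$, equals each of $\pm L$ with probability $1/(2L^2)$, and is zero otherwise. The outcome is binary, with
$$P(Y=1\mid R,A,W)=\tfrac12 I(|W|>1).$$
The risk of an event is therefore the same U-shaped function of $W$ in both regions. The working model is logistic and $\delta$ is the risk difference.

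Put $\mu=1/(2L^2)$. We show in the Appendix that all interactions are null and that
$$V^{\rm local}=8\mu(1-\mu),\qquad \frac{V^{\rm lasso}}{V^{\rm local}}=\frac12+\frac{L^2}{8(1-\mu)},\qquad V=4\mu,\qquad V_{\mathcal I}=\frac{4\mu(1+\mu)}{1+2\mu}.\tag{6}$$
The ratio exceeds one for every $L>2$ and is unbounded in $L$. Table 1 gives the values for $L=3$, where the event rate is 5.6%.

**Table 1.** Asymptotic scaled mean squared errors for $L=3$.

| Method | At $P$ | Worst case over $P_n\to P$ |
|---|---|---|
| GC-local | 0.420 | 0.420 |
| GC-lasso | 0.710 | $\infty$ |
| Augmented local estimator $\tilde\delta$ | 0.222 | 0.222 |
| GC-safe, $\kappa=0.1$ | $\le0.212$ | $\le0.245$ |

In this example there is little to borrow, and most of the improvement comes from augmentation. For contrast, take two identical regions of equal size, with a correct homoscedastic linear model and a constant treatment effect. Then $V=V^{\rm local}$ and $G_{\mathcal I}=V/2$. Since $\bar b(0.2)<0.463$, the choice $\kappa=0.1$ gives $\Lambda_{\mathcal I}<0.732\,V$. Accepting at most 10% extra risk in the worst case thus reduces the risk at $P$ by more than 26%.

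## 4 Discussion

Borrowing across regions involves a trade-off between precision when regions are alike and error when they are only nearly alike. Formula (3) describes this trade-off exactly. It depends on the trial only through $V$ and $G_{\mathcal I}$, and it is the same whether or not the null interactions are known.

The results have limitations. Theorem 1 allows any dimension, but Theorem 2, like the ZSZL theorem, keeps the numbers of regions and covariates fixed. It also uses stronger moment conditions than a pointwise analysis would need. For fixed $\kappa$ the limit distribution is generally not normal, and we have not studied optimal confidence intervals. The Wald interval centered at $\tilde\delta$ remains uniformly asymptotically valid, by (A.8) below.

The exponents in Theorem 1(b) and (d) are both linear in $\tau$, but their constants do not match. The value of $\alpha$ in (4) is conservative, so the approach to $\Lambda_{\mathcal I}$ may be slow, and we report no simulations. Finding the best exponent, and choosing $\tau_n$ for trials of realistic size, are questions for further work.

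## Appendix: Proofs

Assume that $h$ is increasing and twice continuously differentiable on $\mathbb R$. Assume that $g$ is twice continuously differentiable near the closure of a bounded open interval $\mathcal M$. Fix $K<\infty$ and let
$$F(O)=(1+\|W\|)^3\Big\{1+|Y|+\max_a\sup_{\|\gamma\|\le K+1}(|h|+|\dot h|+|\ddot h|)(X_a'\gamma)\Big\}.$$
The class $\mathcal P$ consists of all distributions with the stated randomization such that:

- $EF^4<K$, each $q_r>1/K$, and $\mu_0,\mu_1\in\mathcal M$;
- equation (1) has a root with $\|\gamma_r\|<K$ for each $r$;
- the smallest eigenvalues of $\Omega$ and of each $J_r$ exceed $1/K$.

Estimators are set to zero where they are undefined, an event whose probability vanishes uniformly over $\mathcal P$. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail.

### The univariate problem

The set $\mathcal C_t$ is convex and contains the identity. It is closed in $L_2(\varphi)$ by Fatou's lemma. It therefore has a unique element $\eta_t$ of minimum norm, which is odd by symmetry.

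We use a classical fact (Karlin and Rubin, 1956; Brown et al., 1976): for any estimator of a normal mean with finite squared-error risk, there is a nondecreasing estimator whose risk is nowhere larger. Hence $\eta_t$ may be taken nondecreasing, and we let it equal the average of its one-sided limits.

If $\eta$ is nondecreasing, then $|\eta(x+\xi)-x|\ge|\eta(x)-x|$ with probability at least $1/2$. Thus every nondecreasing $\eta\in\mathcal C_t$ satisfies
$$|x-\eta(x)|\le\sqrt{2(1+t)}.\tag{A.1}$$
Since $\eta_t$ is odd and nondecreasing,
$$\eta_t(x)^2\,\bar\Phi(|x|)\le b(t)\le1.\tag{A.2}$$
For $0<s<t$ we also have
$$\|\eta_s-\eta_t\|^2_{L_2(\varphi)}\le b(s)-b(t)\le1-s/t.\tag{A.3}$$
The first inequality holds because $\eta_t$ is the projection of zero onto $\mathcal C_t$, which contains $\eta_s$. The second holds because $(s/t)\eta_t(x)+(1-s/t)x$ belongs to $\mathcal C_s$. In particular, $b$ is continuous.

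By Stein's identity, soft thresholding at $\sqrt t$ has risk
$$1+E\big[\min\{(\theta+\xi)^2,t\}-2I(|\theta+\xi|<\sqrt t)\big]\le1+t.$$
Also $\bar b(t)=2\int_0^\infty u^2\varphi(u+\sqrt t)\,du\le e^{-t/2}$, and $0\notin\mathcal C_t$. This proves (2).

Soft thresholding satisfies (A.1)–(A.3) with $\bar b$ in place of $b$. For (A.3), note that its absolute value decreases in $t$, and that $\bar b$ is convex with $\bar b(0)=1$. The proofs of the upper bounds and limit laws below therefore apply to it as well.

### Proof of Theorem 1(a) and (b)

Write $(D,B')'=\vartheta+\Omega^{1/2}z$ with $z$ standard normal, and take gradients with respect to $z$. Put $Z=D-\delta$.

If $G_S>0$, then $\xi_1=T_S(B)-T_S(\beta)$ is standard normal and has covariance $\sqrt{G_S}$ with $Z$. Hence $Z=\sqrt{V_S}\,\xi_0+\sqrt{G_S}\,\xi_1$ for a standard normal $\xi_0$ independent of $\xi_1$. With $\theta=T_S(\beta)$,
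$$Z-H_S(B)=\sqrt{V_S}\,\xi_0+\sqrt{G_S}\,\{\eta_{t_S}(\theta+\xi_1)-\theta\}.\tag{A.4}$$
Consequently $\Delta_S=\{Z-H_S(B)\}^2-Z^2$ satisfies $E\Delta_S\le\kappa V$ for all $\vartheta$, and $E\Delta_S=\Lambda_S-V$ if $\beta_S=0$. Both statements are trivial when $G_S=0$. By (A.1),
$$|H_S|\le\bar H:=\sqrt{2(1+\kappa)V}.$$

We claim that every bounded Lipschitz function $f$ of $z$ satisfies
$$|\operatorname{Cov}(f,\Delta_S)|\le9(1+\kappa)V\,E\|\nabla f\|.\tag{A.5}$$
To prove this, assume $G_S>0$ and rotate $z$ so that $\xi_0,\xi_1$ are two of its coordinates. Then $H_S$ depends only on $\xi_1$, and
$$\Delta_S=q(\xi_1)-2\sqrt{V_S}\,\xi_0H_S,\qquad q(\xi_1)=H_S^2-2\sqrt{G_S}\,\xi_1H_S.$$
As in Stein's method, define
$$\bar q(x)=\frac1{\varphi(x)}\int_x^\infty(q-Eq)\varphi=-\frac1{\varphi(x)}\int_{-\infty}^x(q-Eq)\varphi.$$
We have $|q(u)-Eq|\le\bar H^2+2\sqrt{G_S}\,\bar H(|u|+\sqrt{2/\pi})$. For $x\ge0$, we also have $\bar\Phi(x)\le\sqrt{\pi/2}\,\varphi(x)$ and $\int_x^\infty u\varphi(u)\,du=\varphi(x)$. Using the first expression for $\bar q$ when $x\ge0$ and the second when $x<0$ gives
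$$|\bar q|\le\sqrt{\pi/2}\,\bar H^2+4\sqrt{G_S}\,\bar H.$$
Integration by parts in $\xi_1$ and $\xi_0$ yields
$$\operatorname{Cov}(f,\Delta_S)=E\big\{\bar q(\xi_1)\,\partial_{\xi_1}f-2\sqrt{V_S}\,H_S\,\partial_{\xi_0}f\big\}.$$
The vector $(\bar q,-2\sqrt{V_S}H_S)$ has norm at most
$$\sqrt{\pi/2}\,\bar H^2+4\bar H\sqrt V\le(\sqrt{2\pi}+4\sqrt2)(1+\kappa)V<9(1+\kappa)V,$$
which proves (A.5).

Now let $y_j=|B_j|/\sigma_j$ and
$$\rho_S=\Big[\min\Big\{\min_{j\in S}(\tau-y_j),\ \min_{j\notin S}(y_j-\tau)\Big\}\Big]_+,\qquad w_S=1-e^{-\alpha\rho_S},\qquad w=\sum_Sw_S.$$
The open sets $\{\rho_S>0\}$ are disjoint and cover almost every point, and $H=\sum_Sw_SH_S$. Each $y_j$, and hence each $\rho_S$, is 1-Lipschitz in $z$. Therefore
$$\sum_S\|\nabla w_S\|\le\alpha(1-w)\quad\text{almost everywhere.}$$
By convexity, $(Z-H)^2\le Z^2+\sum_Sw_S\Delta_S$. Applying (A.5) to each $w_S$ and using $9(1+\kappa)\alpha=\kappa$, we obtain
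$$E(Z-H)^2\le V+\sum_SE(w_S)E(\Delta_S)+\kappa V\,E(1-w).\tag{A.6}$$
Since $E\Delta_S\le\kappa V$, this proves (a).

For $\vartheta\in\Theta_S$, (A.6) bounds the risk by $\Lambda_S+(1+\kappa)V\,E(1-w_S)$. Moreover $\rho_S\ge\tau-\xi_{\max}$, where $\xi_{\max}=\max_j|B_j-\beta_j|/\sigma_j$. With $\lambda=\sqrt{2\log(2d)}>\alpha$, Jensen's inequality gives
$$Ee^{\alpha\xi_{\max}}\le\big(Ee^{\lambda\xi_{\max}}\big)^{\alpha/\lambda}\le\big(2d\,e^{\lambda^2/2}\big)^{\alpha/\lambda}=e^{\alpha\lambda}.$$
Thus $E(1-w_S)\le e^{-\alpha(\tau-\lambda)}$, which proves (b).

### Proof of Theorem 1(c) and (d)

Let $\check\delta$ obey the cap, and suppose $G_S>0$. For $i=0,1$, let $e_i$ be the covariance of $(D,B')'$ with $\xi_i$. The $\beta_S$-components of $e_0$ and $e_1$ are $0$ and $\Gamma_S/\sqrt{G_S}$, respectively. Consider the parameters
$$\vartheta=\vartheta^0+ue_0+\theta e_1,$$
where $\vartheta^0$ has $\delta=0$ and $\beta_S=0$. The target is then $\delta=\sqrt{V_S}\,u+\sqrt{G_S}\,\theta$. The data are a function of $Z_0=u+\xi_0$, $Z_1=\theta+\xi_1$, and independent noise whose law is free of $(u,\theta)$. We include any randomization in that noise.

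Give $u$ the prior $N(0,s^2)$, and let $\bar r(\theta)$ be the risk of $\check\delta$ averaged over $u$. The function
$$\eta(x)=G_S^{-1/2}E\big\{\check\delta-\sqrt{V_S}\,E(u\mid Z_0)\ \big|\ Z_1=x\big\}$$
does not depend on $\theta$. The residual $u-E(u\mid Z_0)$ is independent of the data and has variance $s^2/(1+s^2)$. Jensen's inequality therefore gives
$$\bar r(\theta)\ge V_S+G_S\{\operatorname{mse}(\eta,\theta)-\epsilon_s\},\qquad \epsilon_s=\frac{V_S}{G_S(1+s^2)}.\tag{A.7}$$
The cap implies $\eta\in\mathcal C_{t_S+\epsilon_s}$, so $\bar r(0)\ge V_S+G_S\{b(t_S+\epsilon_s)-\epsilon_s\}$.

Send the coordinates $\beta_j$, $j\notin S$, of $\vartheta^0$ to infinity. At $\theta=0$ the prior probability of $\Theta_S$ tends to one, and the risk elsewhere is bounded by the cap. Letting $s\to\infty$ then proves (c). If $G_S=0$, the same argument with $\xi_0=Z/\sqrt V$ and no parameter $\theta$ gives the bound $V$.

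For (d), take $S=\{1,\dots,d\}$ and write $G=G_S$ and $t=t_S$, so that $\beta=\theta\Gamma/\sqrt G$. Let $\varepsilon$ be the largest amount by which the supremum risk over some $\Theta_{S'}$ exceeds $\Lambda_{S'}$. We may assume $\varepsilon\le Gt/2$.

The set $S_0=\{j:\Gamma_j=0\}$ has $\Lambda_{S_0}=V$. Furthermore, $\vartheta\in\Theta_{S_0}$ whenever
$$|\theta|\ge\nu:=2\tau\sqrt G\max_{j\notin S_0}\sigma_j/|\Gamma_j|.$$
By (A.7), $\eta\in\mathcal C_{t+\epsilon_s}$, and
$$\operatorname{mse}(\eta,0)\le b(t)+\varepsilon/G+\epsilon_s,\qquad \operatorname{mse}(\eta,\theta)\le1+t/2+\epsilon_s\quad\text{for }|\theta|\ge\nu.$$
Replace $\eta$ by a nondecreasing rule with no larger risk, and take $s$ so large that $\epsilon_s\le1$. By (A.1), $f(x)=x-\eta(x)$ is bounded in absolute value by $c=\sqrt{2(2+t)}$.

We use the slack at $|\theta|\ge\nu$ to improve $\eta$ at zero. Define
$$\chi(x)=\int_0^x\exp\Big(\int_y^xf\Big)dy\quad\text{for }|x|\le2\nu,$$
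and extend $\chi$ continuously by constants. Then $|\chi|\le K_\nu:=2\nu e^{2c\nu}$. The function $\dot\chi-f\chi$ equals 1 almost everywhere on $[-2\nu,2\nu]$, and is at least $-cK_\nu$ outside. By Stein's identity,
$$\operatorname{mse}(\eta-\lambda\chi,\theta)-\operatorname{mse}(\eta,\theta)=-2\lambda E(\dot\chi-f\chi)(\theta+\xi)+\lambda^2E\chi^2(\theta+\xi).$$
Take $\lambda=1/(2K_\nu^2)$. Let $\nu$ be large enough that
$$2(1+cK_\nu)\bar\Phi(\nu)\le\tfrac12,\qquad c/K_\nu+1/(4K_\nu^2)\le t/2.$$
The change in risk is then at most $-1/(4K_\nu^2)$ for $|\theta|\le\nu$, and at most $t/2$ elsewhere. Hence $\eta-\lambda\chi\in\mathcal C_{t+\epsilon_s}$, and
$$b(t+\epsilon_s)\le b(t)+\varepsilon/G+\epsilon_s-1/(4K_\nu^2).$$
Letting $s\to\infty$ gives $\varepsilon\ge G/(4K_\nu^2)$. Since $\nu$ is proportional to $\tau$, this proves (d).

### Expansion of the augmented estimator

Let $P_n$ be any sequence in $\mathcal P$, and evaluate population quantities at $P_n$. Put $\zeta_n=E(U\psi\mid\Pi_n)$, $\psi_n=\psi-U\zeta_n$ and $\Omega_n=\operatorname{Var}(\psi_n)$. Then $\Omega_n=\operatorname{Var}(\psi)-E(\zeta_n\zeta_n')$, so $\Omega\le\Omega_n\le\operatorname{Var}(\psi)$. We show that
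$$\sqrt n(\tilde\vartheta-\vartheta)=n^{-1/2}\sum_i\psi_n(O_i)+o_p(1),\qquad \hat\Omega-\Omega_n=o_p(n^{-1/6}).\tag{A.8}$$

Each regional log-likelihood, divided by $n$, is concave. At $\gamma_r$ its gradient is $O_p(n^{-1/2})$ and its Hessian is $-J_r+O_p(n^{-1/2})$. On the unit ball around $\gamma_r$, the Hessian has Lipschitz constant $O_p(1)$. These orders hold along $P_n$ by Chebyshev's inequality and the bound on $EF^4$. The maximizer therefore exists with probability tending to one and lies within $O_p(n^{-1/2})$ of $\gamma_r$. Taylor expansion gives
$$\hat\vartheta-\vartheta=n^{-1}\sum_i\psi(O_i)+O_p(n^{-1}),\qquad n^{-1}\sum_i\|\hat\psi_i-\psi(O_i)\|^2=O_p(n^{-1}).$$

For a cell $C\in\Pi_n$, let $n_C$ be its count and $\zeta_C$ the value of $\zeta_n$ on it. Let $\bar U_C$ and $\bar\zeta_C$ be the cell averages of $U$ and $U\psi$. Since $P_n(n_C>0)\le\{nP_n(C)\}^{1/2}$,
$$E\,n_C\|\bar\zeta_C-\zeta_C\|^2\le P_n(n_C>0)\,E(\|U\psi\|^2\mid C)\le\{nE(\|U\psi\|^4I_C)\}^{1/2}.$$
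Sum over the cells using the Cauchy–Schwarz inequality, and add the error in $\hat\psi_i$. This gives
$$a_n^2:=n^{-1}\sum_i\|\hat\zeta_i-\zeta_n(O_i)\|^2=O_p\{(N_n/n)^{1/2}\}.$$
Randomization gives $E\sum_Cn_C\bar U_C^2\le N_n$. Because $\hat\zeta_i-\zeta_n(O_i)$ is constant within cells,
$$\Big\|n^{-1/2}\sum_iU_i\{\hat\zeta_i-\zeta_n(O_i)\}\Big\|\le\Big(\sum_Cn_C\bar U_C^2\Big)^{1/2}a_n=O_p(N_n^{3/4}n^{-1/4})=o_p(1).$$
Finally, $\hat\Omega-\Omega_n=O_p(a_n+n^{-1/2})=o_p(n^{-1/6})$. This proves (A.8).

We also need the implication
$$P_n\to P\quad\Longrightarrow\quad \vartheta(P_n)\to\vartheta(P),\quad\Omega(P_n)\to\Omega(P),\quad\Omega_n\to\Omega(P).\tag{A.9}$$
The fourth-moment bound gives $E_{P_n}f-E_Pf\to0$ uniformly over $|f|\le F^2$. Any limit point of $\gamma_r(P_n)$ thus solves (1) under $P$, and that root is unique by concavity and $J_r>0$. It follows that $\gamma_r,J_r,q_r,\mu_a$ and $\operatorname{Var}(\psi)$ converge, and that $\|\psi_{P_n}-\psi_P\|\le o(1)F$.

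Next, for $|\Psi|\le c$ and any $\sigma$-field $\mathcal G$,
$$E\{E(\Psi\mid\mathcal G)^2\}=\sup_fE(2\Psi f-f^2),$$
where $f$ ranges over $\mathcal G$-measurable functions bounded by $c$. This quantity is Lipschitz in total variation, uniformly in $\mathcal G$. By truncation, it converges along $P_n$, uniformly in $\mathcal G$, when $\Psi$ is any linear combination of the components of $U\psi_P$. Take $\mathcal G=\sigma(R,W)$ and $\mathcal G=\sigma(\Pi_n)$, and use martingale convergence under $P$ for the latter. This proves (A.9).

### Proof of Theorem 2(a) and (b)

By (A.8) and Lyapunov's theorem, the Prokhorov distance between the law of $\sqrt n(\tilde\vartheta-\vartheta)$ and $N(0,\Omega_n)$ tends to zero. Strassen's (1965) coupling theorem then provides, on an extended probability space,
$$(D_n,B_n')'\sim N(\sqrt n\,\vartheta,\Omega_n)\quad\text{with}\quad\sqrt n\,\tilde\vartheta-(D_n,B_n')'=o_p(1).$$
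We claim that
$$H(\sqrt n\,\tilde\beta;\hat\Omega,\tau_n)-H(B_n;\Omega_n,\tau_n)=o_p(1).\tag{A.10}$$
Below, quantities with hats refer to the first set of arguments and those without hats to the second.

Consider the weights first. We have $\hat y_j-y_j=o_p(1)+o_p(n^{-1/6})y_j$. If $y_j\le n^{1/6}$, this difference is $o_p(1)$. Otherwise, $y_j-\tau_n$ and $\hat y_j-\tau_n$ both diverge. Now $1-w_S$ is the maximum over $j$ of the terms $\min\{1,e^{\pm\alpha(y_j-\tau_n)}\}$, with the plus sign for $j\in S$. Each term is a Lipschitz function of $y_j-\tau_n$ with a limit at infinity. Hence $\hat w_S-w_S=o_p(1)$.

Since $H_S$ and $\hat H_S$ are $O_p(1)$, it remains to show that $\hat H_S-H_S=o_p(1)$ on the event $\{w_S>0\}$. We drop the subscript $S$. The inequality $|T_S(x)|\le\|\Sigma_{SS}^{-1/2}x_S\|$ shows that on this event, apart from a set of vanishing probability,
$$|T|,\ |\hat T|\le x_n:=c(1+\tau_n)$$
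for a constant $c$. Because $\tau_n=o(\sqrt{\log n})$, both $\bar\Phi(x_n)$ and $\varphi(x_n+1)$ are $n^{-o(1)}$. Passing to subsequences, we consider two cases.

Suppose $G\le n^{-1/12}$. Then $\hat G\le2n^{-1/12}$ with probability tending to one. By (A.2), both $|H_S|$ and $|\hat H_S|$ are at most $n^{-1/24+o(1)}$.

Suppose instead that $G>n^{-1/12}$. By (A.8), $\hat G/G-1$ and $\hat t/t-1$ are $o_p(n^{-1/12})$, as is the error in the coefficient vector of $T$. Thus $\hat T-T=o_p(1)$, and (A.3) gives
$$\|\eta_{\hat t}-\eta_t\|^2_{L_2(\varphi)}=o_p(n^{-1/12}).$$
Fix $\epsilon\in(0,1)$. If $\eta_{\hat t}(x)>\eta_t(x+\epsilon)+\epsilon$ for some $|x|\le x_n$, then monotonicity gives $\eta_{\hat t}-\eta_t>\epsilon$ on $[x,x+\epsilon]$. The squared norm is then at least $\epsilon^3\varphi(x_n+1)=n^{-o(1)}$, so this event has vanishing probability. The same argument bounds $\eta_{\hat t}(x)$ from below by $\eta_t(x-\epsilon)-\epsilon$. Outside a set of vanishing probability, therefore,
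$$|\eta_{\hat t}(\hat T)-\eta_t(T)|\le\epsilon+\eta_t(T+2\epsilon)-\eta_t(T-2\epsilon).$$
The derivative of $\theta\mapsto E\eta_t(\theta+\xi)$ is $E[\xi\{\eta_t(\theta+\xi)-\theta\}]\le\sqrt{1+t}$. Since $T$ is normal with unit variance,
$$\sqrt G\,E\{\eta_t(T+2\epsilon)-\eta_t(T-2\epsilon)\}\le4\epsilon\sqrt{G(1+t)}\le4\epsilon\sqrt{(1+\kappa)V_n},$$
where $V_n$ is the first diagonal entry of $\Omega_n$. As $\epsilon$ is arbitrary and $\hat G/G\to1$ in probability, (A.10) follows.

The truncated loss is bounded and Lipschitz. Hence (A.10) and Theorem 1(a) give
$$E_{P_n}\min\{n(\hat\delta^{\text{GC-safe}}-\delta)^2,M\}\le(1+\kappa)V_n+o(1).$$
The sequence $P_n$ was arbitrary and $V_n\le V^{\rm local}(P_n)$, which proves the uniform statement in (a). If $P_n\to P$, then $V_n\to V(P)$ by (A.9), which proves $\kappa$-safety.

Under the conditions of (b), $w_S\to1$ in probability. Up to $o_p(1)$, the scaled error is then (A.4) evaluated at $\Omega_n$ and $\sqrt n\,\beta(P_n)$. If $G_S(P)>0$, the corresponding $t_n$ and $\theta_n$ converge to $t_S$ and $\theta$. By (A.3), $\eta_{t_n}\to\eta_{t_S}$ in $L_2(\varphi)$, and $N(\theta_n,1)\to N(\theta,1)$ in total variation. This gives the stated limit. If $G_S(P)=0$, then $T_S=O_p(1)$, and (A.2) gives $H_S=o_p(1)$. For $v=0$ the limit has second moment $\Lambda_S$, which completes the proof of (b).

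### Proof of Theorem 2(c)

Let $\mathcal T$ be the space of mean-zero $s\in L_2(P)$ with $E(s\mid A,R,W)=E(s\mid R,W)$. It contains the components of $\psi^*$. Its bounded elements are dense, because the projection
$$s\mapsto s-E(s\mid A,R,W)+E(s\mid R,W)-Es$$
preserves boundedness.

Choose a bounded $s\in\mathcal T^{d+1}$ close to $\psi^*$, and set $dP_u=(1+u's)\,dP$. These distributions have the required randomization. By the implicit function theorem applied to (1), $u\mapsto\vartheta(P_u)$ is continuously differentiable near zero. Its derivative at zero is $E(\psi s')=E(\psi^*s')$, which is invertible. The conditions defining $\mathcal P$ are open, so the continuity argument for (A.9) shows that $P_u\in\mathcal P$ for small $u$.

We may therefore parametrize this submodel by $\vartheta$ itself. It is differentiable in quadratic mean at $P$, with inverse information
$$\Omega^{(s)}=E(\psi^*s')\{E(ss')\}^{-1}E(s\psi^{*\prime}),$$
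which tends to $\Omega$ as $s\to\psi^*$. Let $P_{n,v}$ be its member with $\vartheta=\vartheta(P)+v/\sqrt n$. Then $P_{n,v}\to P$. If the $\beta_{\mathcal I}$-components of $v$ vanish, then $\mathcal I(P_{n,v})=\mathcal I(P)$ for large $n$.

Safety implies that $\sqrt n\{\check\delta-\delta(P)\}$ is tight under $P$. Choose a subsequence along which it converges jointly with $n^{-1/2}\sum_is(O_i)$. By Le Cam's third lemma, it converges in distribution along this subsequence under every $P_{n,v}$. The asymptotic representation theorem (van der Vaart, 1998, Theorem 7.10) states that such limits are the laws of a single randomized statistic in the experiment $N(v,\Omega^{(s)})$.

The mean squared error of that statistic, as an estimator of the first coordinate of $v$, is at most $\mathcal R(\check\delta;P_{n,v})\le(1+\kappa)V$. Apply Theorem 1(c) with $\Omega^{(s)}$ and with the tolerance $\kappa^{(s)}$ defined by $(1+\kappa^{(s)})V^{(s)}=(1+\kappa)V$. The supremum in Theorem 2(c) is thus at least $\Lambda_{\mathcal I}$ evaluated at $(\Omega^{(s)},\kappa^{(s)})$. Since $b$ is bounded and continuous, this tends to $\Lambda_{\mathcal I}(P)$ as $s\to\psi^*$.

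### Proof of Theorem 2(d) and the comparison with GC-lasso

Under a fixed $P$ we have $\hat w_{\mathcal I}\to1$ in probability, $\hat T_{\mathcal I}=O_p(1)$ and $\hat t_{\mathcal I}\ge\kappa_n$. By (2) and (A.2), the term of $\hat H_{\mathcal I}$ involving $\eta$ is $o_p(1)$. Hence
$$\hat\delta^{\text{GC-safe}}=\tilde\delta-\Gamma_{\mathcal I}'\Sigma_{\mathcal I\mathcal I}^{-1}\tilde\beta_{\mathcal I}+o_p(n^{-1/2}),$$
and (A.8) and (A.9) give the normal limit.

By the quadratic expansion of the log-likelihood, the restricted and unrestricted maximum likelihood estimators differ by a fixed linear function of $\hat\beta_{\mathcal I}$, up to $o_p(n^{-1/2})$. GC-lasso therefore has influence function $\psi_\delta-c'\psi_{\beta,\mathcal I}$ for some vector $c$, and GC-local corresponds to $c=0$. For every $c$,
$$\operatorname{Var}(\psi_\delta-c'\psi_{\beta,\mathcal I})\ge\operatorname{Var}(\psi^*_\delta-c'\psi^*_{\beta,\mathcal I})\ge V_{\mathcal I}.$$
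This proves (d).

By Le Cam's third lemma, GC-lasso has scaled asymptotic bias $-c'v_{\mathcal I}$ under $P_{n,v}$, where $v_{\mathcal I}$ denotes the $\beta_{\mathcal I}$-components of $v$. Its worst-case risk is therefore infinite unless $c=0$.

### Proof of (6)

Since $L>2$, the events $\{|W|>1\}$ and $\{W^\circ\ne0\}$ coincide. By symmetry, $E\{(1,W)(Y-\mu)\mid R,A\}=0$. Thus $\gamma_0=\gamma_1=(\operatorname{logit}\mu,0,0,0)'$, and all interactions are null. Here $U=2A-1$ and $\psi_\delta=4I(R=0)U(Y-\mu)$, so $V^{\rm local}=8\mu(1-\mu)$.

GC-lasso is asymptotically equivalent to g-computation from the pooled fit. We have $EW=0$, $EW^2=2$ and $E(W\mid R=0)=1$, and $\dot h(X'\gamma_0)$ is constant. Its influence function is therefore $U(2+W)(Y-\mu)$. Using $(Y-\mu)^2=(1-2\mu)Y+\mu^2$,
$$V^{\rm lasso}=(1-2\mu)\mu(5+L^2)+6\mu^2=\mu\{L^2+4(1-\mu)\},$$
which gives the ratio in (6).

Finally, describe the fit in region $r$ and arm $a$ by its level at $W=(-1)^r$ and its slope, both multiplied by $\mu(1-\mu)$. Their influence functions are $4I(R=r,A=a)(1,W^\circ)(Y-\mu)$. After augmentation, the between-arm differences have influence functions
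$$4I(R=r)\,U\,(1,W^\circ)\{Y-E(Y\mid W)\},\qquad r=0,1.$$
These four functions are uncorrelated with one another and with the between-arm sums. Their variances are $4\mu$ for the levels and $2$ for the slopes.

To first order, $\delta$ is the level difference in region 0, so $V=4\mu$. When $\beta=0$, it also equals the level difference in region 1 plus the two slope differences. The remaining constraints are uncorrelated with both expressions. Hence
$$\frac1{V_{\mathcal I}}=\frac1{4\mu}+\frac1{4\mu+4},$$
which completes the proof.

## References

Armstrong, T. B., Kline, P. and Sun, L. (2025). Adapting to misspecification. *Econometrica*. arXiv:2305.14265.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 511–528. Academic Press.

Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Annals of Statistics* 12, 864–879.

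Brown, L. D., Cohen, A. and Strawderman, W. E. (1976). A complete class theorem for strict monotone likelihood ratio with applications. *Annals of Statistics* 4, 712–722.

Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *Proceedings of STOC*, 371–380.

Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. *Journal of the American Statistical Association* 66, 807–815.

Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics* 23, 396–407.

Hu, W., Wang, R., Li, W. and Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.

Karlin, S. and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics* 27, 272–299.

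Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics* 142, 201–211.

Lu, W., Goldberg, Y. and Fine, J. P. (2012). On the robustness of the adaptive lasso to model misspecification. *Biometrika* 99, 717–731.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36, 423–439.

Thakurta, A. G. and Smith, A. (2013). Differentially private feature selection via stability arguments, and the robustness of the lasso. *Proceedings of COLT*, 819–850.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Yao, Z. and Yin, G. (2026). Functional minimax adaptation for robust augmentation of randomized trials with external controls. arXiv:2612.21641.

Zhang, M., Tsiatis, A. A. and Davidian, M. (2008). Improving efficiency of inferences in randomized clinical trials using auxiliary covariates. *Biometrics* 64, 707–715.

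Zhang, Z., Han, P. and Zhang, W. (2026). A model-robust g-computation method for analyzing hybrid control studies without assuming exchangeability. arXiv:2602.02809.

Zhang, Z., Shao, Y., Zhang, W. and Liu, A. (2026). Toward efficient estimation of regional treatment effects in multi-regional clinical trials. arXiv:2608.15450.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* 101, 1418–1429.
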